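# Unique Games and Minimum 2-CSPs from a Few Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of violated pairwise constraints on arbitrary instances, when a random fraction $\eta$ of a good assignment is known. We give a polynomial-time algorithm that amplifies the labels through a linear operator chosen by convex duality. For Unique Games, Min 2CNF Deletion and all other implicational constraints, its approximation ratio is $O(\log(2/\eta))$, whatever the size of the instance and of the alphabet. On a fixed alphabet the ratio improves to $O(\sqrt{\log(2/\eta)})$, even if the correct labels are hidden among random ones. For independent predictions, this answers a question of Cohen-Addad, d'Orsi, Gupta, Lee and Panigrahi. Under the randomized Exponential Time Hypothesis, adding any other binary relation to this class rules out every finite ratio for small $\eta$.

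## 1 Introduction

A minimum 2-CSP consists of $n$ variables with values in $[q]$ and of weighted constraints on at most two variables each. One seeks an assignment $x$ minimizing $\mathrm{cost}(x)$, the total weight of the violated constraints. Without side information, the best known ratios are $O(\sqrt{\log n})$ for Min UnCut and Min 2CNF Deletion [2], and $O(\log n)$ or $O(\sqrt{\log n\log q})$ for Unique Games [3, 4]. The Unique Games Conjecture excludes every constant ratio for these problems [5], and recent preprints announce a proof of the conjecture [6].

One may hope that a little information about a good assignment $\sigma\in[q]^n$ removes this obstacle. Suppose that each variable independently receives a label $y_i$, which is copied from $\sigma_i$ with a known probability $\eta$. In the *revealed* model, the other labels are blank. In the weaker *noisy* model, they are uniform in $[q]$, so that for $q=2$ a label is correct with probability $(1+\eta)/2$. Cohen-Addad et al. [7] and Ghoshal, Makarychev and Makarychev [8] showed that such labels help for Max-Cut and for maximization problems of large degree. Related work treats dense instances [9], satisfiability [10], and covering problems with a prediction on every edge [11].

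Our first question, raised in [7], is whether the labels also help for the minimization versions of 2-CSPs. The CSP guarantees above allow an error proportional to the total weight, which says little when the optimum violates a tiny fraction of the constraints. The closest multiplicative results are mildly exponential algorithms [12, 13]. In particular, Manurangsi and Trevisan [12] obtain a ratio $O(r)$ for Min UnCut and Min 2CNF Deletion by conditioning a relaxation on about $n/2^{r^2}$ variables. They choose these variables adaptively. Here the labeled variables are imposed, and in the noisy model they are not even known.

The second question is which constraints benefit. Some restriction is needed, since a finite ratio requires solving every satisfiable instance exactly.

Our starting point is the semi-supervised clustering algorithm of Saade, Krzakala, Lelarge and Zdeborová [1]. They apply a linear map, a power of the non-backtracking operator, to a small set of labels, and follow the first two moments of the result. The limiting signal-to-noise ratio does not depend on $\eta$: scarcer labels only require a deeper propagation, of order $\log(1/\eta)$. Their analysis needs a random graph. We show that the principle survives on every instance if the linear map is chosen by duality. Either some map amplifies the labels to constant strength, or the relaxation has a solution that can be rounded without them. Each step then removes a fraction of the current cost that is independent of $\eta$. This gives a constant ratio for the *implicational* constraints of Cooper, Cohen and Jeavons [14], which include all Boolean 2-CSPs and all Unique Games, and we show that this class is maximal.

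## 2 Algorithm and guarantee

### 2.1 Algorithm for implicational constraints

We use three kinds of elementary constraints:

- a *list* $x_i\in L$;
- a *permutation* $x_j=\pi(x_i)$;
- a *fan* "$x_i=a$ or $x_j=b$".

A relation $R\subseteq[q]^2$ with projections $A,B$ is implicational if each $a\in A$ is related either to one element of $B$ or to all of them, and symmetrically. Such a relation is $A\times B$, a bijection, or $(\{a\}\times B)\cup(A\times\{b\})$ [14]. It is therefore a conjunction of at most three elementary constraints. At the price of a factor $3$, we assume that all constraints $e$ are elementary, with weights $w_e>0$. Satisfiable instances can be solved in polynomial time [14].

**Partial assignments.** A partial assignment $u$ *touches* $e$ if it assigns a variable of $e$. It *breaks* $e$ if it touches $e$ and some completion of $u$ violates $e$. Let $\mathrm{brk}(u)$ be the weight of the broken constraints.

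Given a full assignment $z$, let $\mu_i$ be the weight of the constraints violated by $z$ whose first variable is $i$. Thus $|\mu|:=\sum_i\mu_i=\mathrm{cost}(z)$. Write $\mu(u)$ for the $\mu$-weight of the variables assigned by $u$. Overwriting $z$ by $u$ gives an assignment $z'$ with

$$\mathrm{cost}(z')\le \mathrm{cost}(z)-\mu(u)+\mathrm{brk}(u).\tag{1}$$

Indeed, untouched constraints keep their status, and touched constraints are satisfied unless broken. Working at the violated constraints of a current solution is in the spirit of iterative compression [15].

**Relaxation.** Let $\mathcal P$ be the set of consistent families $p$ of distributions on all sets of at most three variables, such that the matrix $(p[x_i=a,x_j=b])_{ia,jb}$ is positive semidefinite. Every assignment is a point of $\mathcal P$. We write

$$\delta_e=p[e\text{ is violated}],\qquad \mathrm{cost}(p)=\sum_e w_e\delta_e,\qquad M_i=\max_a p[x_i=a].$$

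Let $a_i$ attain $M_i$, and let $E_i$ be the event $\{x_i=a_i\}$. We measure how well $j$ predicts $i$ by

$$s_{ij}=\max_f\Big(p[f(x_j)=x_i]-p[f(x_j)\text{ is defined and differs from }x_i]\Big),$$

where $f$ ranges over partial maps from $[q]$ to $[q]$. Given $\gamma\in(0,1]$ and an integer $K\ge2$, call $i$ *isolated* if fewer than $K$ indices $j\in[n]$ have $s_{ij}\ge\gamma$. Let $I$ be the set of isolated variables.

A *rounding with parameters* $(\gamma,\alpha,D)$ is a randomized polynomial-time procedure that maps $p,\mu,K$ to a partial assignment $u$ with

$$\mathbb E\,\mu(u)\ge\alpha\,\mu(I),\qquad \mathbb E\,\mathrm{brk}(u)\le D(K)\,\mathrm{cost}(p).\tag{2}$$

We construct two roundings, in sections 3 and 4.

**Filters.** A *filter* is a nonnegative matrix $F=(F_{ia,jb})$ for which there are numbers $\omega_{ij}$ with

$$\sum_aF_{ia,jb}\le\omega_{ij}\le\frac1K\quad\text{for all }i,j,b,\qquad \sum_j\omega_{ij}\le1\quad\text{for all }i.$$

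Filters form a polytope with a description of polynomial size. They replace the walks of [1]: each variable collects votes from other variables, none of which weighs more than $1/K$. The *signal* of $F$ on $p$ counts right votes minus wrong votes:

$$S(F,p)=\sum_i\mu_i\sum_{a,j,b}F_{ia,jb}\big(2p[x_i=a,x_j=b]-p[x_j=b]\big).$$

For labels $y$ of rate $\beta$, put

$$Y_{jb}=\frac{\mathbf 1(y_j=b)}{\beta}\ \text{ (revealed)},\qquad Y_{jb}=\frac{\mathbf 1(y_j=b)-(1-\beta)/q}{\beta}\ \text{ (noisy)}.$$

In both cases $\mathbb E\,Y_{jb}=\mathbf 1(\sigma_j=b)$. Set $\kappa=1$ in the revealed model and $\kappa=q$ in the noisy one. Finally, let $\lambda=\min(\alpha,\gamma)/4$, and let $T$ be the least integer with $(1-\lambda)^T\sum_ew_e\le\min_ew_e$.

**Algorithm 1** (filtered propagation of labels)

1. If the instance is satisfiable, **output** a satisfying assignment. Otherwise **initialize** $z$ arbitrarily.
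2. **Split** $y$ into independent label vectors $y^{(1)},\dots,y^{(T)}$ of rates $\beta_k=\eta/(2\kappa k^2)$, using lemma 1.
3. **Iterate** for $k=T,T-1,\dots,1$:
   - Compute $\mu$ from $z$. Set $K=K_k:=\lceil(4\kappa/(\gamma\beta_k))^2\rceil$ and $\Lambda=2D(K)/\alpha$.
   - Find a saddle point $(p,F)$ of $V=\min_{p\in\mathcal P}\max_F\,[\Lambda\,\mathrm{cost}(p)+S(F,p)]$.
   - If $V\le\gamma|\mu|/2$, **round** $p$ to a partial assignment $u$ as in (2).
   - Otherwise **propagate** the labels: set $v=FY$, with $Y$ built from $y^{(k)}$. Find $p'\in\mathcal P$ maximizing $G(p')-4\,\mathrm{cost}(p')$, where $G(p')=\sum_{i,a}\mu_iv_{ia}(2p'[x_i=a]-1)$. Draw $\theta$ uniformly in $[1/2,1)$, and let $u$ assign $a$ to $i$ whenever $p'[x_i=a]>\theta$.
   - **Overwrite** $z$ by $u$.
4. **Output** $\hat\sigma=z$.

The convex programs have polynomial size and can be solved to exponentially small error in polynomial time. Such errors are negligible compared with $\min_e w_e$, and we ignore them.

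### 2.2 Guarantee

In the following statements, the instance and the assignment $\sigma$ are arbitrary, and are fixed before the labels are drawn. Expectations are over the labels and the coins of the algorithm. Taking $\sigma$ optimal gives the approximation ratios. The first result is proved in section 3.

**Theorem 1.** *There is an absolute constant $C$ such that, on every implicational instance over any alphabet, algorithm 1 with the rounding of section 3 achieves*

$$\mathbb E\,\mathrm{cost}(\hat\sigma)\le C\log(2/\eta)\,\mathrm{cost}(\sigma)$$

*in the revealed model. In the noisy model the same holds with $\log(2q/\eta)$.*

Consider for example a unique game in which $\sigma$ satisfies a fraction $1-\epsilon$ of the constraints. Given one percent of $\sigma$, the algorithm satisfies an expected fraction $1-O(\epsilon)$, with no assumption on degrees, expansion or alphabet. Without labels, the Unique Games Conjecture says that even a small constant fraction is out of reach.

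On a fixed alphabet the logarithm can be replaced by its square root, as shown in section 4.

**Theorem 2.** *For every $q$ there is a constant $C_q$ such that, on every implicational instance over $[q]$, algorithm 1 with the rounding of section 4 achieves*

$$\mathbb E\,\mathrm{cost}(\hat\sigma)\le C_q\sqrt{\log(2/\eta)}\;\mathrm{cost}(\sigma)$$

*in both models. In particular, this holds for every Boolean minimum 2-CSP.*

Both rates can be compared with the unsupervised ones. At $\eta=1/(10n)$, no label is revealed with probability at least $9/10$. A ratio $f(\eta)$, achieved in time polynomial in the input size and $1/\eta$, therefore gives a ratio $\frac{10}{9}f(1/(10n))$ without labels. A better order in theorem 1 would thus improve on [3], and a better order in theorem 2 would improve on [2].

Our proofs use mutual independence of the labels, as in [8]. They do not cover labels that are only pairwise independent, which suffice for the results of [7].

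### 2.3 Other constraints

For $q\ge3$ there are relations that are not implicational. The next result, proved in section 5, adapts the NP-hardness theorem of [14] to the presence of labels.

**Theorem 3.** *Let $\Gamma$ consist of all lists, all permutations and one non-implicational binary relation on $[q]$. Assume the randomized Exponential Time Hypothesis. For all small enough $\eta>0$, no polynomial-time algorithm solves every satisfiable instance over $\Gamma$ with probability at least $1/2$, given labels of a satisfying assignment at rate $\eta$ in either model.*

Theorems 2 and 3 classify the binary languages that contain all lists and permutations. Such a language either has a constant ratio for every $\eta>0$, or has no finite ratio for small $\eta$.

## 3 Proof of theorem 1

We first analyze algorithm 1 for a generic rounding, and then construct one with $D(K)=O(\log K)$.

### 3.1 Analysis of the iteration

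The following lemma gives each iteration its own labels. It is a form of the cloning used in average-case reductions [16].

**Lemma 1.** *Suppose $\kappa\sum_k\beta_k\le\eta$. From labels of rate $\eta$ one can generate, in polynomial time and without knowing $\sigma$, independent label vectors of rates $\beta_1,\dots,\beta_T$ in the same model.*

*Proof.* We treat each variable separately. Let $Q_a$ be the desired joint law of its $T$ labels when its true value is $a$. Let $Q_0$ be the point mass on the all-blank sequence in the revealed model, and $q^{-1}\sum_aQ_a$ in the noisy model.

We claim that $Q_a\ge(1-\eta)Q_0$ pointwise. In the revealed model this follows from $\prod_k(1-\beta_k)\ge1-\eta$. In the noisy model, the ratio between any two values of the $k$-th factor of $Q_a$ is at least
$$\frac{1-\beta_k}{1+(q-1)\beta_k}\ge1-q\beta_k .$$
Hence $Q_a\ge(1-\eta)Q_b$ for all $b\in[q]$, which proves the claim.

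So $W_a=(Q_a-(1-\eta)Q_0)/\eta$ is a probability law. Its marginals have the same explicit form, and it can be sampled one coordinate at a time. On seeing the label $a$, sample from $W_a$. On seeing a blank, output blanks. In the noisy model the average of the $W_a$ is $Q_0$. In both models the output therefore has law $\eta W_{\sigma_i}+(1-\eta)Q_0=Q_{\sigma_i}$. ∎

*Thresholding* a family of marginals at $\theta\ge1/2$ means assigning to each variable its value of probability greater than $\theta$, if there is one.

**Lemma 2.** *Suppose a distribution on the variables of $e$ violates $e$ with probability $\delta$. The set of $\theta\in[1/2,1)$ at which thresholding its marginals breaks $e$ has measure at most $2\delta$.*

*Proof.* Write $m_i,m_j$ for the marginals. A list is broken only if $\theta<\delta$. A permutation is broken only if $\theta$ lies between $m_i(a)$ and $m_j(\pi(a))$ for some $a$, and $\sum_a|m_i(a)-m_j(\pi(a))|\le2\delta$.

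A fan is broken only if $i$ receives a value other than $a$ while $j$ does not receive $b$, or symmetrically. In the first case,
$$m_j(b)\le\theta<1-m_i(a)\le m_j(b)+\delta .$$
The second case is the same. ∎

**Lemma 3.** *Conditionally on the assignment $z$ at the start of iteration $k$, the assignment $z'$ at its end satisfies*

$$\mathbb E\,\mathrm{cost}(z')\le(1-\lambda)\,\mathrm{cost}(z)+(\Lambda+4)\,\mathrm{cost}(\sigma).$$

*Proof.* Suppose first that $V\le\gamma|\mu|/2$. For each $i\notin I$, choose $K$ indices $j$ with $s_{ij}\ge\gamma$, with optimal maps $f_{ij}$, and set $F'_{ia,jb}=\mathbf 1(f_{ij}(b)=a)/K$. Set all other entries to zero. This is a filter, so

$$\Lambda\,\mathrm{cost}(p)+\gamma\,\mu([n]\setminus I)\le\Lambda\,\mathrm{cost}(p)+S(F',p)\le V .$$

Thus $\mu(I)\ge|\mu|/2$ and $\mathrm{cost}(p)\le|\mu|/(2\Lambda)$. By (2),
$$\mathbb E[\mu(u)-\mathrm{brk}(u)]\ge\alpha|\mu|/2-\alpha|\mu|/4,$$
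and (1) gives the claim.

Suppose now that $V>\gamma|\mu|/2$. The weights $\mu$ and the filter $F$ depend only on earlier iterations, so they are independent of $y^{(k)}$. As in [1], we need two moments of the propagated labels. The first moment and the saddle point property give

$$\mathbb E\,G(\sigma)=S(F,\sigma)\ge\frac{\gamma|\mu|}2-\Lambda\,\mathrm{cost}(\sigma).\tag{3}$$

For the second moment, let $d_i$ be the $\ell_1$ distance from $(v_{ia})_a$ to the set of nonnegative vectors of sum at most $1$. The mean of $(v_{ia})_a$ lies in this set, and $\sum_j\omega_{ij}^2\le1/K$. In the revealed model, $v\ge0$ and $\sum_av_{ia}$ has variance at most $1/(\beta_kK)$. In the noisy model, each $v_{ia}$ has variance at most $1/(\beta_k^2K)$. In both cases

$$\mathbb E\,d_i\le\frac{\kappa}{\beta_k\sqrt K}\le\frac\gamma4.\tag{4}$$

Given $p'$, variable $i$ is assigned with probability

$$\max\Big(0,\ \max_a\,(2p'[x_i=a]-1)\Big)\ \ge\ \sum_av_{ia}(2p'[x_i=a]-1)-d_i .$$

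By lemma 2, the expected broken weight is at most $4\,\mathrm{cost}(p')$. The optimality of $p'$ then gives

$$\mathbb E_\theta[\mu(u)-\mathrm{brk}(u)]\ge G(\sigma)-4\,\mathrm{cost}(\sigma)-\sum_i\mu_id_i .$$

By (3) and (4), the expectation of the right side is at least $\gamma|\mu|/4-(\Lambda+4)\,\mathrm{cost}(\sigma)$. We conclude with (1). ∎

If the instance is not satisfiable, then $\mathrm{cost}(\sigma)\ge\min_ew_e$. Iterating lemma 3 therefore yields

$$\mathbb E\,\mathrm{cost}(\hat\sigma)\le\Big(1+\sum_{k\ge1}(1-\lambda)^{k-1}\Big(\frac{2D(K_k)}\alpha+4\Big)\Big)\mathrm{cost}(\sigma),\tag{5}$$

where $\log K_k=O(\log(2\kappa/(\gamma\eta))+\log k)$. The weakest labels are used first, and their larger loss is damped geometrically.

### 3.2 Rounding for an arbitrary alphabet

We construct a rounding with $\gamma=0.1$, $\alpha=0.4$ and $D(K)=O(\log K)$, with absolute constants. By (5), this proves theorem 1. We use the random-order argument of Călinescu, Karloff and Rabani [17] in the following form.

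**Lemma 4.** *Let $\theta$ be uniform on an interval of length $\ell$, and order a finite set of centers uniformly at random, independently of $\theta$. Each center $r$ is active when $\theta\in J_r$, and bad when $\theta$ lies in a given subset of $J_r$ of measure at most $\delta$. Suppose that the sets $J_r$ are nested and that at most $N$ are nonempty. Then the first active center is bad with probability at most $(1+\ln N)\delta/\ell$.*

*Proof.* Number the centers by decreasing $J_r$. Whenever center $t$ is bad, centers $1,\dots,t$ are all active, so center $t$ comes first with probability at most $1/t$. Sum over $t\le N$. ∎

As in the rounding of Dalmau et al. [18], we separate the variables according to their largest marginal. Split $I$ into $I_+=\{i\in I:M_i>0.45\}$ and $I_-=I\setminus I_+$, and use the part of larger $\mu$-weight as the set of centers.

**Centers in $I_+$.** Let $u_0$ be obtained by thresholding $p$ at a uniform point of $[0.5,0.55]$. Independently, draw $\theta$ uniformly in $[0.95,1)$. For each center $r$, let $u_r$ be obtained by thresholding at $\theta$ the marginals of $p$ conditioned on $E_r$. List $u_0$ first, followed by the $u_r$ in random order. Let $u$ give each variable the first value it receives in this list. Every center is assigned, because $u_r$ assigns $r$.

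If the first member of the list that touches $e$ does not break $e$, then neither does $u$. By lemma 2, $u_0$ breaks $e$ with probability at most $40\delta_e$. If $u_0$ does not touch $e$, then each variable $l$ of $e$ has $M_l\le0.55$.

Fix such an $l$ and a value $c$. Suppose that two centers $r,r'$ can each assign $c$ to $l$ for some $\theta$. In the distribution of $(x_r,x_{r'},x_l)$,
$$p[E_r\cap E_{r'}]\ge0.95(M_r+M_{r'})-0.55 .$$
The partial map $a_{r'}\mapsto a_r$ then shows that

$$s_{rr'}\ge2p[E_r\cap E_{r'}]-M_{r'}\ge1.9M_r+0.9M_{r'}-1.1\ge0.16>\gamma .$$

Since $r$ is isolated, fewer than $K$ centers can assign $c$ to $l$. Moreover, such a value has $p[x_l=c]>0.95\cdot0.45>1/3$, so there are at most two of them. Hence at most $4K$ centers can touch $e$.

Conditioning on $E_r$ raises the violation probability of $e$ to at most $\delta_e/0.45$. Call $r$ active if $u_r$ touches $e$, and bad if $u_r$ breaks $e$. Lemmas 2 and 4 show that $u$ breaks $e$ with probability $O(\delta_e\log K)$.

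**Centers in $I_-$.** Let $d$ be the shortest-path distance in the graph of permutation constraints, with lengths $\delta_e$. Composing the permutations along a path, with a union bound on triples, gives

$$d(i,j)\le t\quad\Longrightarrow\quad p[x_j\ne\pi(x_i)]\le t\ \text{ for some permutation }\pi.\tag{6}$$

Draw a radius uniformly in $[0,0.1]$ and order the centers at random. Each variable joins the cluster of the first center within this radius, if there is one. Two centers within distance $0.1$ of the same variable have $s_{rr'}\ge0.6$ by (6), so fewer than $K$ centers can reach any variable. For a permutation constraint $e$, call a center active if it reaches an endpoint, and bad if it reaches exactly one. By lemma 4, except with probability $O(\delta_e\log K)$, the endpoints of $e$ lie in the same cluster or both lie in none.

We round each cluster by conditioning on its center, as is usual for unique games [3, 19]. Independently draw a value $b_r$ from the marginal of each center $r$, a uniform $\theta\in[1/2,1)$, and a uniform $\tau\in[0.45,0.5)$. Then apply two rules, which concern disjoint sets of variables:

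- (a) If $M_l\le\tau$ and $l$ is in the cluster of $r$, assign $c$ to $l$ when $p[x_l=c\mid x_r=b_r]>\theta$.
- (b) For any variable $l$, assign $c$ to $l$ when $p[x_l=c]>1-\tau$.

Every $i\in I_-$ lies in a cluster and falls under rule (a). By (6), it is assigned with probability at least $2\cdot0.9-1=0.8$.

Let $e$ be a list or a permutation. For a permutation, $|M_i-M_j|\le\delta_e$, so $\tau$ separates $M_i$ from $M_j$ with probability at most $20\delta_e$. Outside this event and the exceptional event for the clusters, $e$ can only be broken by a single thresholding, in rule (a) or in rule (b). The conditional violation probability in (a) has mean $\delta_e$ over $b_r$. By lemma 2, the two rules break $e$ with probabilities at most $4\delta_e$ and $40\delta_e$.

Finally, let $e$ be the fan "$x_i=a$ or $x_j=b$". If $i$ receives a value other than $a$, by either rule, then $p[x_i=a]\le\tau$. If $j$ does not receive $b$, then $p[x_j=b]\le1-\tau$. Together these force
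$$p[x_i=a]\le\tau\le p[x_i=a]+\delta_e .$$
Adding the symmetric case, $e$ is broken with probability at most $40\delta_e$.

For both choices of centers, (2) holds with $\alpha=0.4$ and $D(K)=O(\log K)$. This completes the proof of theorem 1. ∎

## 4 Proof of theorem 2

By (5), it suffices to construct a rounding with $\gamma=1/(4q)$, with $\alpha>0$ depending only on $q$, and with $D(K)=O_q(\sqrt{\log K})$.

We need a weighted, local form of the structure theorem of Arora, Rao and Vazirani [20]. That only the sizes of small balls matter was observed in [12], following Lee [21]. The proof below adapts the variance argument in the notes of Barak and Steurer [22].

**Lemma 5.** *Let $(\phi_E)$ be a finite family of vectors with weights $\nu_E\ge0$ of sum $|\nu|$. Suppose that $\rho(E,E')=\|\phi_E-\phi_{E'}\|^2$ satisfies the triangle inequality. Let $\zeta>0$ and $N\ge2$, and suppose that each member has at most $N$ members within $\rho$-distance $\zeta$. Put $h=\lceil\sqrt{2\ln N}\rceil$.*

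*For a standard Gaussian vector $g$, call an ordered pair $(E,E')$ stretched if $\rho(E,E')\le\zeta/h$ and $\langle g,\phi_{E'}-\phi_E\rangle\ge1$. Let $m(g)$ be the largest total mass that can be put on stretched pairs so that the pairs containing any $E$ carry at most $\nu_E$. Then*
$$\mathbb E\,m(g)\le2|\nu|\sqrt\zeta .$$

*Proof.* Choose the optimal mass assignment of least Euclidean norm. Replacing $g$ by $-g$ reverses it. Let $\mathrm{out}_E$ and $\mathrm{in}_E$ be the masses of the pairs starting and ending at $E$. Both lie in $[0,\nu_E]$, and they have the same mean $n_E$.

For $0\le t\le h$, define
$$Z_t(E)=\max\{\langle g,\phi_{E'}-\phi_E\rangle:\rho(E,E')\le t\zeta/h\}.$$
By the triangle inequality, a stretched pair satisfies $Z_{t+1}(E)\ge Z_t(E')+1$. Summing with the masses gives

$$\sum_E\mathrm{out}_E\,Z_{t+1}(E)\ge\sum_E\mathrm{in}_E\,Z_t(E)+m(g).$$

Each $Z_t(E)$ is $\sqrt\zeta$-Lipschitz in $g$, so its variance is at most $\zeta$ by the Gaussian Poincaré inequality. Its covariance with $\mathrm{out}_E$ or $\mathrm{in}_E$ is therefore at most $\nu_E\sqrt\zeta/2$ in absolute value. With $\Phi_t=\sum_En_E\,\mathbb E Z_t(E)$, we obtain

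$$\Phi_{t+1}\ge\Phi_t+\mathbb E\,m(g)-|\nu|\sqrt\zeta\qquad(0\le t<h).$$

We have $\Phi_0=0$. Also $Z_h(E)$ is a maximum of at most $N$ centered Gaussians of variance at most $\zeta$, so $\Phi_h\le|\nu|\sqrt{2\zeta\ln N}\le h|\nu|\sqrt\zeta$. Summing over $t$ proves the lemma. ∎

**Events and vectors.** Since $p$ is positive semidefinite, there are vectors with $\langle\phi_{ia},\phi_{jb}\rangle=p[x_i=a,x_j=b]$. To an event $E=\{x_i\in B\}$ we attach $\phi_E=\sum_{a\in B}\phi_{ia}$. Then $\rho(E,E')$ is the probability of the symmetric difference of $E$ and $E'$. It satisfies the triangle inequality because $p$ is consistent on triples.

The *rivals* of a variable $i$ are the complement $E_i^c$ and the events $\{x_i=b\}$ with $b\ne a_i$ and probability at least $1/(2q)$. Our family consists of $E_i$ and the rivals of $i$, for all $i\in I$, each with weight $\mu_i$. Its total weight is at most $(q+1)\mu(I)$.

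Suppose $p[x_i=a]\ge1/(2q)$, and let $\{x_j\in B\}$ be within distance $1/(4q)$ of $\{x_i=a\}$. The partial map sending $B$ to $a$ gives
$$s_{ij}\ge p[x_i=a]-\rho(\{x_i=a\},\{x_j\in B\})\ge\gamma .$$
The same conclusion holds for events within $1/(4q)$ of $E_i^c$, by taking complements. Since $i$ is isolated, each member of the family has at most $N=(q+1)K$ members within distance $1/(4q)$. With $h$ as in lemma 5, set

$$\alpha_0=2^{1-q}\,\mathbb P\big(\mathcal N(0,1)\ge\sqrt q\big),\qquad \zeta=\Big(\frac{\alpha_0}{8(q+1)}\Big)^2\le\frac1{4q},\qquad \Delta=\frac{\zeta}{12h}.$$

**Implications.** Form a directed graph on the events $\{x_i=a\}$.

- A permutation joins $\{x_i=a\}$ and $\{x_j=\pi(a)\}$ in both directions, for every $a$.
- A fan gives the arcs $\{x_i=a'\}\to\{x_j=b\}$ for $a'\ne a$, and $\{x_j=b'\}\to\{x_i=a\}$ for $b'\ne b$.

The arcs of $e$ have length $\delta_e$. A partial assignment that is closed under these arcs does not break $e$. Say that $i,j\in I$ *conflict* if paths of length at most $\Delta$ lead from $E_i$ and from $E_j$ to two different values of one variable.

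**Lemma 6.** *If $i$ and $j$ conflict then, after possibly exchanging them, $E_i$ is within $\rho$-distance $12\Delta$ of a rival of $j$. In particular $i\ne j$.*

*Proof.* An arc $E\to E'$ of $e$ satisfies $p[E\setminus E']\le\delta_e$, and the quantity $p[E\setminus E']$ obeys the triangle inequality. A path of length at most $\Delta$ from $E_i$ to $A=\{x_l=c\}$ therefore gives

$$p[A]\ge M_i-\Delta,\qquad\rho(E_i,A)\le p[A]-M_i+2\Delta.\tag{7}$$

Call the path *rigid* if it has no fan arc. As in (6), a rigid path matches the values of $i$ with those of $l$, sending $a_i$ to $c$, so that matched events are within distance $\Delta$.

If the path is not rigid, let its first fan arc come from the constraint $e$ = "$x_{i'}=a$ or $x_{j'}=b$", after a rigid part of length $t$ ending at variable $i'$. Then $p[x_{i'}=a]\le M_i+t$, so $p[x_{j'}=b]\ge1-M_i-t-\delta_e$. Following the rest of the path and using (7),

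$$p[A]\ge\max(M_i,1-M_i)-\Delta\ge\tfrac12-\Delta.\tag{8}$$

If moreover $p[A]\le\frac12+\Delta$, then (8) gives $M_i\ge\frac12-2\Delta$. By (7), for both kinds of path,

$$p[A]\le\tfrac12+\Delta\quad\Longrightarrow\quad\rho(E_i,A)\le5\Delta.\tag{9}$$

Now let $E_i$ lead to $A$, and let $E_j$ lead to another value $A'$ of the same variable. Suppose one of the paths, say that of $j$, is rigid. Then $A$ is within $\Delta$ of an event $\{x_j=b\}$ with $b\ne a_j$, whose probability is at most $1/2$. By (9), this event is within $6\Delta$ of $E_i$. Its probability is thus at least $1/q-6\Delta\ge1/(2q)$, so it is a rival of $j$.

If neither path is rigid, (8) applies to the disjoint events $A$ and $A'$. Both then have probability at most $\frac12+\Delta$, and $\rho(A,A'^c)\le2\Delta$. By (9), $\rho(E_i,E_j^c)\le5\Delta+2\Delta+5\Delta$.

Finally, the rivals of $i$ are disjoint from $E_i$, hence at distance at least $1/q>12\Delta$ from it. So $i\neq j$. ∎

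**The rounding.** Draw a standard Gaussian vector $g$. Call $i\in I$ a *candidate* if $\langle g,\phi_{ia_i}\rangle\ge1$ and $\langle g,\phi_{ib}\rangle\le0$ for all $b\ne a_i$. The vectors $(\phi_{ia})_a$ are orthogonal and $M_i\ge1/q$, so this has probability at least $\alpha_0$. All rivals of a candidate have a nonpositive projection on $g$. By lemma 6, each conflict between two candidates gives a stretched pair made of one event of each.

In the conflict graph on the candidates, greedily build a maximal fractional matching with vertex capacities $\mu_i$. It transfers to the stretched pairs, so its mass is at most $m(g)$. Discard the saturated variables, whose weight is at most $2m(g)$. By maximality, the remaining set $U$ has no conflict. Lemma 5 gives

$$\mathbb E\,\mu(U)\ge\alpha_0\,\mu(I)-4(q+1)\sqrt\zeta\,\mu(I)=\frac{\alpha_0}2\,\mu(I).$$

Draw $\theta$ uniformly in $[0,\Delta]$. Let $u$ consist of all events reachable from $\{E_i:i\in U\}$ by a path of length at most $\theta$. Since $U$ has no conflict, $u$ is a partial assignment, and it assigns all of $U$.

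A permutation or a fan has at most $2q$ arcs, and each leaves $u$ with probability at most $\delta_e/\Delta$. By (7), every assigned value has probability at least $1/(2q)$, so a list can be broken only if $\delta_e\ge1/(2q)$. In all cases $e$ is broken with probability at most $2q\delta_e/\Delta$. Thus (2) holds with $\alpha=\alpha_0/2$ and $D(K)=2q/\Delta=O_q(\sqrt{\log K})$, which proves theorem 2. ∎

## 5 Proof of theorem 3

Let $R$ be the non-implicational relation. Up to exchanging its coordinates, there are values $a\ne a'$ and distinct values $b_1,b_2,b_3$ with
$$(a,b_1),\ (a,b_2),\ (a',b_3)\in R,\qquad(a,b_3)\notin R.$$
Using lists, we create Boolean variables with values $a$ (false) and $a'$ (true), and ternary variables with values $b_1,b_2,b_3$. Permutations allow negation and renaming of values.

We first express 2-clauses. If $(a',b_t)\in R$ for some $t\in\{1,2\}$, then $R$ contains exactly three pairs of $\{a,a'\}\times\{b_t,b_3\}$, which is a 2-clause after renaming. Otherwise $R(u,x)$ says that $u$ is true exactly when $x=b_3$. A renamed copy says that $u'$ is true exactly when $x=b_1$, and eliminating $x$ leaves the clause $\neg u\vee\neg u'$.

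Next, eliminating $u$ from $R(u,x)\wedge(u\Rightarrow v)$ leaves exactly the constraint $(x=b_3)\Rightarrow v$. By renaming we obtain $(x=b_t)\Rightarrow v_t$ for $t=1,2,3$. Eliminating $x$ from these three constraints leaves $v_1\vee v_2\vee v_3$. A 3-CNF formula with $m$ clauses thus becomes an equisatisfiable instance over $\Gamma$ with $n=O(m)$ variables.

Suppose the algorithm of the statement exists at rate $\eta$. We may assume that it uses revealed labels, since filling the blanks at random produces noisy labels. Select each variable independently with probability $\eta$. With probability at least $3/4$, at most $4\eta n$ variables are selected. In that case, run the algorithm on every labeling of the selected set and check the outputs.

If the formula is satisfiable, one of these labelings agrees with a fixed satisfying assignment. We therefore find a solution with probability at least $1/4$, in time $q^{O(\eta m)}\mathrm{poly}(m)$. By the sparsification lemma [23], the randomized Exponential Time Hypothesis gives a constant $c>0$ such that 3-SAT has no bounded-error algorithm running in time $O(2^{cm})$. This is a contradiction for small $\eta$. ∎
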